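\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}\xspace}
\newcommand{\ATLp}{\ensuremath{\mathsf{ATL}^{+}}\xspace}
\newcommand{\ATLs}{\ensuremath{\mathsf{ATL}^{*}}\xspace}
\newcommand{\calc}{\textbf{MoCOFAP}\xspace}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dia}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\code}{\mathsf{code}}
\newcommand{\GIP}{\mathsf{GIP}}

\begin{document}

\title{Doubly exponential branches in reversible clause tableaux for model checking \ATLp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove lower bounds for on-the-fly model checking of \ATLp by proof calculi with three features: labels are disjunctions of assertions about states, rules are reversible whatever the future of those states, and the next-step rule advances all assertions together. Cerrito's \calc is such a calculus. For every $\eps>0$, all large $k$ and all $m\geq c_\eps k$, we construct a true assertion, with $k$ until goals and a two-agent model of at most $m$ states, whose proofs in every such calculus have a branch with $2^{(1-\eps)m3^k}$ distinct labels. The exponent is optimal for formulae with one strategic quantifier and propositional until goals. Building \calc proofs depth-first needs space doubly exponential in the size of the formula, already on models of polynomial size. The total number of labels remains doubly exponential if each disjunct may be a conjunction of boundedly many assertions.
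\end{abstract}

\noindent
\textbf{Keywords}: Alternating-time temporal logic, local model checking, tableaux, proof complexity, lower bounds.

\section{Introduction}

The logic \ATLp is the fragment of \ATLs \cite{AHK02} in which a coalition pursues a Boolean combination of unnested temporal goals. Under perfect recall its model checking problem is PSPACE-complete \cite{BJ10,GKR21}.

Cerrito \cite{Cer21} proposed to solve this problem on-the-fly with a tableau-like calculus, \calc. Each vertex of a candidate proof is labelled by a \emph{clause}, that is, a disjunction of assertions $s\vdash\psi$. Branching is conjunctive and the rules are reversible, so a proof can be built depth-first and no choice ever has to be revised. For a formula $\varphi$ and a model with $m$ states, Theorem 2 of \cite{Cer21} bounds the size of a candidate proof by $2^{m2^{|\varphi|^2}}$. That work regards the estimate as rough, because only the current branch has to be stored. It leaves open whether a finer analysis, or a better way of constructing branches, can make the algorithm optimal.

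\textit{In this work we show that neither can, as long as the principles of the calculus are kept: the double exponential is attained along a single branch.} The principles, made precise in Definition~\ref{def:der}, are that labels are clauses, that each step is reversible whatever the future of the states involved, and that a next-step rule advances all the assertions of a clause together. The rules may otherwise be arbitrary, and assertions may use any logic invariant under unfolding. We obtain the following results, where the lower bounds concern true assertions in two-agent models.
\begin{itemize}
\item For $k$ until goals, with $k$ large and $m\geq c_\eps k$, every calculus of this kind can be forced to produce $2^{(1-\eps)m3^k}$ distinct labels on one branch. For formulae with one strategic quantifier and propositional until goals, a sound and complete calculus of the same kind uses at most $2^{m3^k}$ labels altogether.
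\item For \calc itself, when $m\geq c|\varphi|$, both the number of distinct labels and the length of the longest branch are $2^{m2^{\Theta(|\varphi|)}}$ in the worst case. So $|\varphi|^2$ can be lowered to $O(|\varphi|)$ in the count of labels, and no further. Even $\dia{1}\Box p$ can need branches of length $2^{(1-\eps)m}$.
\item If each disjunct may be a conjunction of $r$ assertions, then formulae of size $O(n)$ still need $\frac14\exp(\Omega(m2^n/(r4^r)))$ labels in total, when $m\geq16(n+r)$.
\end{itemize}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:app} defines the class of calculi and gives the upper bounds. Section~\ref{sec:ex} presents the hard formulae, and Section~\ref{sec:prop} proves the lower bounds. Section~\ref{sec:con} discusses related work and the limits of the results.

\section{Preliminaries}
\label{sec:pre}

We use finite concurrent game models (CGMs) and the perfect recall semantics of \cite{AHK02}. A state $s$ has a label $\mathsf{L}(s)$, and a global move $\sigma$ at $s$ leads to $\mathsf{out}(s,\sigma)$. For a move $\alpha$ of a coalition $A$, the set of possible successors is $\mathsf{Out}(s,\alpha)$. A \emph{pointed} CGM is a CGM with an initial state.

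A \emph{letter} is a set of propositions, and the \emph{word} of a play is its sequence of labels. A path formula $\Phi$ without strategic quantifiers is evaluated on words. Thus $\dia{A}\Phi$ holds at $s$ when $A$ has a strategy under which the word of every play from $s$ satisfies $\Phi$.

A \emph{flat formula with $k$ goals} is an \ATLp formula
\[
\dia{A}\,f(\psi_1\U\psi_1',\dots,\psi_k\U\psi_k'),
\]
where $f$ is a Boolean formula and the $\psi_i,\psi_i'$ are propositional. A goal may occur several times and under negations. The size $|\varphi|$ of a formula is the number of nodes of its syntax tree. We write $\log$ for the logarithm in base 2.

\section{Our Approach to Lower Bounds for Clause Calculi}
\label{sec:app}

\subsection{Global Overview}

A reversible rule remains correct if we change the part of the model that lies beyond the states of its conclusions. We can therefore test a proof against futures that differ from the real one. Whenever such a future makes the root false, the proof has a branch of labels that are false in it.

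Each disjunct of a clause speaks about one state. So a clause that is false in two futures is also false in any state-by-state mixture of them. We construct many futures that make the root false, while any two of them have a mixture that makes it true. These futures need different clauses.

To place all these clauses on one branch, we let the model compute. Read backwards in time, it runs one counter for each of about $3^k$ residual goals. All the counters share the same states, but their periods differ, and the branch cannot close before they all return to their initial values together.

\subsection{Derivations}

Fix a CGM $\M$. An \emph{assertion} $s\vdash\psi$ consists of a state of $\M$ and a formula. The formula may belong to any logic in which pointed CGMs with the same tree unfolding satisfy the same formulae, for instance \ATLs or the alternating $\mu$-calculus. A \emph{clause} is a finite set of assertions, read disjunctively. The special label $T$ is always true.

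\begin{definition}[Continuation]
A \emph{continuation} $I$ assigns to each state $s$ of $\M$ a pointed CGM $I(s)$, with the same agents, whose initial state has label $\mathsf{L}(s)$. The assertion $s\vdash\psi$ is \emph{true under $I$} if $I(s)\models\psi$.

The continuation $\M I$ plays one step of $\M$ and then follows $I$. That is, $(\M I)(s)$ has a fresh initial state with the label and the actions of $s$, from which each global move $\sigma$ leads to the initial state of $I(\mathsf{out}(s,\sigma))$.
\end{definition}

We write $\M^tI$ for the $t$-fold iteration. The real future is $I_\M(s)=(\M,s)$, and $\M I_\M$ makes the same assertions true as $I_\M$. A \emph{splice} of $I$ and $J$ is a continuation $K$ with $K(s)\in\{I(s),J(s)\}$ for all $s$. A clause that is false under $I$ and under $J$ is false under all their splices.

A label $C$ \emph{entails} $D$ if $D$ is true under every continuation that makes $C$ true. Two labels are \emph{incomparable} if neither entails the other.

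\begin{definition}[Derivation]
\label{def:der}
A \emph{derivation} of $s_0\vdash\varphi$ is a possibly infinite tree, labelled by clauses and $T$, with root label $\{s_0\vdash\varphi\}$. Its leaves are the vertices labelled $T$ or $\emptyset$. Each other vertex, with label $C$ and children labelled $D_1,\dots,D_n$, is of one of two kinds.
\begin{itemize}
\item \emph{Static.} For every $I$, the clause $C$ is true under $I$ if and only if all the $D_i$ are true under $I$. The $D_i$ mention only states mentioned in $C$.
\item \emph{Dynamic.} For every $I$, the clause $C$ is true under $\M I$ if and only if all the $D_i$ are true under $I$. The $D_i$ mention only successors of states mentioned in $C$.
\end{itemize}
Every infinite branch must have infinitely many dynamic vertices. The \emph{level} of a vertex is the number of its proper ancestors that are dynamic.
\end{definition}

Static steps include all simplifications up to logical equivalence, and cuts on arbitrary formulae at the current states. The steps may be chosen with full knowledge of $\M$. The definition involves no success condition for infinite branches, so our lower bounds hold whichever one is used.

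\subsection{Two Calculi That Produce Derivations}

We recall the rules of \calc, which work on formulae in negation normal form. Below, $Q$ is a strategic quantifier.
\begin{itemize}
\item $(True)$ closes a clause that contains a literal true at its state, and $(False)$ deletes a literal false at its state.
\item $(\alpha)$, $(\beta)$ and $(\gamma)$ replace a formula by an equivalent conjunction of disjunctions. The rule $(\gamma)$ rests on \cite[Lemma 3.1]{CDG15}: $Q\Phi$ is equivalent to the disjunction of the formulae $\psi\wedge Q\nxt Q\Psi$ (just $\psi$ if $\Psi=\top$), where $\langle\psi,\Psi\rangle$ ranges over a set $\mathsf{dec}(\Phi)$ defined by recursion on $\Phi$.
\item $(Next)$ applies only when all the assertions are \emph{successor} assertions $s\vdash Q\nxt\psi$. It writes their one-step truth conditions in terms of assertions $s'\vdash\psi$, and puts the disjunction of these conditions in conjunctive normal form.
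\end{itemize}
A candidate proof is obtained by applying these rules and pointing back whenever a label repeats on the current branch.

\begin{proposition}
\label{prop:moc}
The unfolding of a candidate proof of $s_0\vdash\varphi$ in \calc is a derivation, and no label occurs twice at the same level of one branch. If $\M$ has $m$ states, then at most $2^{2m4^{|\varphi|}}$ distinct clauses occur.
\end{proposition}

\begin{proof}
Continuations preserve the labels of states, so $(True)$ and $(False)$ are static steps. The rules $(\alpha)$, $(\beta)$ and $(\gamma)$ use equivalences valid in all CGMs, so they are static too. The one-step truth condition of $s\vdash Q\nxt\psi$, evaluated under $I$, is its truth condition under $\M I$. Hence $(Next)$ is dynamic.

A static rule removes a non-successor assertion, and adds only successor assertions and assertions with shorter formulae. The multiset of sizes of the non-successor assertions therefore decreases. So a sequence of static steps is finite and has no repetition.

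Call \emph{pruning} of $\varphi$ a formula obtained by repeatedly replacing a subformula by $\top$ or by one of its immediate subformulae. A pruning is determined by one of at most four choices at each node, so there are at most $4^{|\varphi|}$ of them. By induction on the definition of $\mathsf{dec}$, if $\langle\psi,\Psi\rangle\in\mathsf{dec}(\Phi)$ then $\Psi$ is a pruning of $\Phi$ and $\psi$ is a conjunction of prunings of $\Phi$. The rule $(\gamma)$ splits this conjunction. Hence every formula in the proof is a pruning of $\varphi$, or is $Q\nxt Q\Psi$ with $Q\Psi$ a pruning of $\varphi$. This leaves at most $2m4^{|\varphi|}$ assertions. \qed
\end{proof}

The next calculus shows what can be achieved within Definition~\ref{def:der}. Its statuses are the three-valued truth functions of \cite{GKR21}.\footnote{We do not reuse the success condition of \cite{Cer21}, which as printed is unsound. Take one state with a loop and label $\{p\}$, and the false formula $\dia{1}(\Box p\wedge\Diamond q)$. Its candidate proof has no empty clause and no until assertion, hence no failure path.}

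\begin{proposition}
\label{prop:up}
There is a sound and complete calculus for flat formulae whose candidate proofs are derivations, with at most $2^{m3^k}$ distinct labels for $k$ goals and $m$ states.
\end{proposition}

\begin{proof}
Let the formula be $\dia{A}\Phi$. For a \emph{status} $z\in\{0,1,*\}^k$, obtain $\Phi_z$ from $\Phi$ by replacing the $i$th goal by $\top$ if $z_i=1$ and by $\neg\top$ if $z_i=0$. For a letter $a$, obtain $z\cdot a$ by changing each $z_i=*$ to $1$ if $a\models\psi'_i$, and to $0$ if $a\models\neg\psi_i\wedge\neg\psi_i'$. Then $a\pi\models\Phi_z$ if and only if $\pi\models\Phi_{z\cdot a}$.

Write $(s,z)$ for $s\vdash\dia{A}\Phi_z$. The calculus has one rule. A clause $C$ has one child for each function $\chi$ that selects a state $\chi(s,z,\alpha)\in\mathsf{Out}(s,\alpha)$ for every $(s,z)\in C$ and every $A$-move $\alpha$ at $s$. This child consists of all the pairs $(\chi(s,z,\alpha),z\cdot\mathsf{L}(s))$. By distributivity the step is dynamic, and every label is a subset of a fixed set of $m3^k$ pairs.

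A branch is given by a sequence $\chi_0,\chi_1,\dots$. Declare it successful if, starting from the root $(s_0,z_0)$ with $z_0=*\cdots*$, some moves $\alpha_i$ produce a play $s_{i+1}=\chi_i(s_i,z_i,\alpha_i)$, $z_{i+1}=z_i\cdot\mathsf{L}(s_i)$, whose word satisfies $\Phi$. If the root is true, a winning strategy supplies such moves on every branch.

Suppose the root is false. The status of a play is eventually constant, and $\Phi$ holds exactly when $f$ accepts the limit with $*$ read as $0$. So the game on pairs $(s,z)$, in which $A$ moves and the other agents answer, is a B\"uchi game lost by $A$. By positional determinacy a single function $\chi$ defeats $A$. The branch that always follows $\chi$ is unsuccessful. \qed
\end{proof}

\section{Some examples}
\label{sec:ex}

The lower bounds use only the following property of a formula. It says that many prefixes leave pairwise incomparable residual goals, and that these goals can be kept waiting.

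\begin{definition}[Fan]
Let $\Phi$ be a path formula without strategic quantifiers. A \emph{fan} for $\Phi$ consists of a letter $\nu$, non-empty sets of letters $\Sigma_0=\{\nu\},\Sigma_1,\dots,\Sigma_\ell$, and a finite non-empty set $R_u$ of ultimately periodic words for each $u$ in $W=\Sigma_0\Sigma_1\cdots\Sigma_\ell$. For all $u\in W$ and $j\geq0$ we require:
\begin{description}
\item[(F1)] $u\nu^\omega\models\Phi$;
\item[(F2)] $u\nu^j\rho\not\models\Phi$ for all $\rho\in R_u$;
\item[(F3)] for each $v\in W\setminus\{u\}$ there is $\rho\in R_u$ with $v\nu^j\rho\models\Phi$.
\end{description}
The \emph{size} of the fan is $g=\sum_i|\Sigma_i|$ and its \emph{width} is $w=|W|$.
\end{definition}

Observe that $\ell<g$ and $\log w\leq g$.

\begin{example}
\label{ex:box}
The formula $\Box p$ has a fan with $g=w=1$. Take $\ell=0$, $\nu=\{p\}$ and $R_\nu=\{\emptyset^\omega\}$.
\end{example}

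\begin{example}
\label{ex:or}
Let $\Theta_n=\bigvee_{i=1}^n(\Box p_i\vee\Box q_i)$. Let $\nu$ contain all $2n$ propositions, and put $\Sigma_i=\{\nu\setminus\{p_i\},\nu\setminus\{q_i\}\}$ for $1\leq i\leq n$. Let $D_u$ be the set of the $n$ propositions that fail somewhere in $u$, and put $R_u=\{(D_u)^\omega\}$. Then $v\nu^j(D_u)^\omega\models\Theta_n$ exactly when $D_u\not\subseteq D_v$, that is, when $v\neq u$. This is a fan with $g=2n+1$ and $w=2^n$.
\end{example}

\begin{example}
\label{ex:three}
For large $k$ we give a Boolean combination of the goals $p_i\U q_i$, $1\leq i\leq k$, of size $k(\log k)^{O(1)}$, that has a fan with $g=O(k)$ and $w=(1-o(1))3^k$.

\emph{The formula.} Let $d=\lceil\log(k+1)\rceil$, and let $\lambda$ be the least odd integer with $\lambda\geq144\ln(d+1)$. Fix $d+1$ disjoint \emph{groups} of $\lambda$ coordinates in $\{1,\dots,k\}$. In a vector $x\in\{0,1\}^k$, the majority values of the first $d$ groups spell an \emph{address} in binary. The majority value of the last group is the \emph{polarity}. Let $f(x)=0$ exactly when the address is some $i\in\{1,\dots,k\}$ and $x_i$ differs from the polarity. Since $2^\lambda=(\log k)^{O(1)}$, writing the majorities in disjunctive normal form gives a formula of the stated size. Put $\Phi=f(p_1\U q_1,\dots,p_k\U q_k)$.

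\emph{The prefixes.} For $a\in\{0,1,*\}^k$ let $[a]=\{p_i: a_i=*\}\cup\{q_i:a_i=1\}$, and put $\nu=[*\cdots*]$. A vector is \emph{slack} on a group if it has at most $(\lambda-3)/2$ zeros and at most $(\lambda-3)/2$ ones there. For each group take one set $\Sigma_i$, made of the letters $[a]$ with $a$ slack on that group and equal to $*$ elsewhere. For each coordinate outside the groups take one set $\Sigma_i$, made of the three letters $[a]$ with $a$ equal to $*$ at all other coordinates. We identify $W$ with the set of vectors that are slack on all groups.

We have $g\leq1+3k+(d+1)3^\lambda=O(k)$. By Hoeffding's inequality, a uniformly random vector in $\{0,1,*\}^k$ fails to be slack on a given group with probability at most
\[
2\exp\big(-2\lambda(\tfrac16-\tfrac1{2\lambda})^2\big)\leq2e^{-\lambda/72}\leq2(d+1)^{-2}.
\]
Hence $w\geq(1-\frac2{d+1})3^k$.

\emph{The three conditions.} For $x\in\{0,1\}^k$, let $v\lhd x$ be $v$ with its stars filled in from $x$. On the word $v\nu^j[x]^\omega$ the goals take the values $v\lhd x$. On $v\nu^\omega$ they take the values $v\lhd0$, whose address is $0$. This gives (F1). Putting $R_u=\{[x]^\omega:f(u\lhd x)=0\}$ gives (F2).

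Given a coordinate $i$ and bits $y,\beta$, choose $x$ as follows. Put $x_i=y$. Apart from coordinate $i$, make $x$ constant on each group, with constants that spell the address $i$ and the polarity $\beta$. For any $v\in W$, at most $(\lambda-3)/2+1<\lambda/2$ entries of $v\lhd x$ in a group differ from the constant of that group. Therefore
\[
f(v\lhd x)=1\iff(v\lhd x)_i=\beta\qquad\text{for all }v\in W.
\]
In particular $R_u\neq\emptyset$. If $u_i\neq v_i$, then some $y$ makes $(u\lhd x)_i\neq(v\lhd x)_i$, and the choice $\beta=(v\lhd x)_i$ gives (F3).
\end{example}

\begin{example}
\label{ex:star}
Nesting temporal operators gives wider fans. Following the usual idea for doubly exponential automata bounds \cite{KV05}, let
\[
\Phi=\Box\neg q'\vee\Diamond\Big(q\wedge\bigwedge_{i=0}^n\big(p_i\leftrightarrow\Diamond(q'\wedge p_i)\big)\Big).
\]
Put $\nu=\emptyset$. For each $X\subseteq\{p_1,\dots,p_n\}$ take one set of letters $\{X\cup\{q\},X\cup\{q,p_0\}\}$. For $Y\subseteq\{p_0,\dots,p_n\}$ let $\rho_Y=(Y\cup\{q'\})\emptyset^\omega$. Then $v\nu^j\rho_Y\models\Phi$ exactly when the letter $Y\cup\{q\}$ occurs in $v$. Let $R_u$ consist of the $\rho_Y$ for which this letter does not occur in $u$. This is a fan with $g=2^{n+1}+1$ and $w=2^{2^n}$.
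\end{example}

\section{Properties of derivations}
\label{sec:prop}

\subsection{Some basic properties}

\begin{lemma}
\label{lem:basic}
Consider a derivation of an assertion that is true in $\M$, a continuation $K$ and a number $t\geq0$.
\begin{enumerate}
\item If the root is true under $\M^tK$, then every label of level $t$ is true under $K$.
\item If the root is false under $\M^tK$, then some path from the root reaches level $t$, and its labels of level $i$ are false under $\M^{t-i}K$, for all $i\leq t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, induction along a path shows that its labels of level $i\leq t$ are true under $\M^{t-i}K$. Taking $K=I_\M$, we see that all labels are true in $\M$, so none is $\emptyset$.

For item 2, a vertex of level $i<t$ that is false under $\M^{t-i}K$ is labelled neither $T$ nor $\emptyset$, so it is not a leaf. By Definition~\ref{def:der} it has a child that is false under the continuation prescribed for the child's level. Static steps cannot go on forever, so following such children leads to level $t$. \qed
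\end{proof}

From now on there are two agents, and a fan for $\Phi$ is fixed. A pointed CGM $G$ \emph{carries} a set $S\subseteq W$ if its initial label is $\nu$ and, for all $v\in W$ and $j\geq0$, the following are equivalent:
\begin{itemize}
\item $v\in S$;
\item agent 1 has a strategy in $G$ under which the word $\pi$ of every play satisfies $v\nu^j\pi\models\Phi$.
\end{itemize}

We describe transitions by \emph{gates}. A gate is a state $x$ together with a positive formula $f_x$ in disjunctive normal form whose variables are states. The formula has at least one term and no empty term. At $x$, agent 1 selects a term and agent 2 selects a number, which is read modulo the length of the term and designates the next state. Agent 2 has as many actions as the longest term has variables. So the possible outcomes of a term are exactly its variables.

\begin{lemma}
\label{lem:carry}
\begin{enumerate}
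\item Every $S\subseteq W$ is carried by some pointed CGM $G_S$.
\item Let $x$ be a gate with label $\nu$, and let $I(y)$ carry $S_y$ for each variable $y$ of $f_x$. Then $(\M I)(x)$ carries the set of those $v$ for which the assignment $y\mapsto(v\in S_y)$ satisfies $f_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
From the initial state of $G_S$, agent 2 moves either to a sink or to a state $t_u$ with $u\in W\setminus S$. All these states have label $\nu$. At $t_u$, agent 1 chooses a word of $R_u$, which a lasso then spells. If $v\in S$, agent 1 wins by (F1) and (F3). If $v\notin S$, agent 2 moves to $t_v$ and wins by (F2).

For item 2, a strategy in $(\M I)(x)$ consists of a term and of a strategy in $I(y)$ for each variable $y$ of that term. The first step only replaces $j$ by $j+1$. \qed
\end{proof}

\subsection{Long branches}

\begin{theorem}[Size and Branch Length]
\label{th:main}
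For every $\eps\in(0,1)$ there is a constant $c$ with the following property. Let $\Phi$ have a fan of size $g$ and width $w$, and let $m\geq cg$. Then there is a two-agent CGM $\M$, with at most $m$ states and at most $cm$ actions per agent, and a true assertion $s_0\vdash\dia1\Phi$, every derivation of which has:
\begin{description}
\item[(a)] at least $2^{(1-\eps)mw}$ pairwise incomparable labels at one level $t$, where $t$ is such that no play from $s_0$ repeats a state in its first $t$ steps;
\item[(b)] a path from the root that meets at least $2^{(1-\eps)mw}$ levels, and on which any two labels of different levels are incomparable.
\end{description}
\end{theorem}

\subsubsection*{Proof of Theorem \ref{th:main}: the parameters.}
Choose $h\geq1$, depending only on $\eps$, such that $B=\binom{2h}{h}$ satisfies $\log B\geq(1-\eps/3)2h$. Let $\kappa'$ be the least non-negative integer with $B^{\kappa'}\geq w$, so that $\kappa'\leq g$. Let $\kappa$ be the largest integer with
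\[
g+1+2h(\kappa+\kappa')\leq m,
\]
and put $N=B^\kappa$. Then $2h\kappa\geq m-(4h+2)g$. If $c$ is large enough, we have $2h\kappa\geq(1-\eps/3)m$ and $\log w\leq\eps m/3$. It follows that
\begin{equation}
\label{eq:N}
N/w\geq2^{(1-\eps)m}.
\end{equation}
In particular $\kappa\geq\kappa'$. By enlarging $c$ we may also assume $2^{(1-\eps)m}>\ell+1$.

\subsubsection*{Proof of Theorem \ref{th:main}: the model.}
The model consists of wires, a monitor and a generator.

\emph{Wires.} There are blocks $X_0,\dots,X_{\kappa-1}$ and $Y_0,\dots,Y_{\kappa'-1}$, each made of $2h$ gates with label $\nu$, called wires. In each block we code the digits $0,\dots,B-1$ bijectively by the subsets of $h$ wires. For $0\leq b<w$ and $0\leq x<N$, let $\code(b,x)$ be the set of wires that codes the base-$B$ digits of $b$ in the blocks $Y_i$ and those of $x$ in the blocks $X_i$. Index $0$ is the least significant.

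We want the wires to compute the map that keeps $b$ and sends $x$ to
\[
\mathsf{next}_b(x)=\begin{cases}x+1&\text{if }x<N-1,\\ b&\text{if }x=N-1.\end{cases}
\]
Let $[X_i{=}d]$ be the conjunction of the $h$ wires that code $d$ in $X_i$, and similarly for $Y_i$. Distinct $h$-sets are incomparable, so on a code this conjunction is true exactly when the digit is $d$. Put $F_i=\bigwedge_{j<i}[X_j{=}B-1]$. The $i$th digit of $\mathsf{next}_b(x)$ is $d$ if and only if $\code(b,x)$ satisfies one of the following terms:
\[
\begin{array}{ll}
{[X_i{=}d]}\wedge[X_j{=}d'] & \text{for } j<i \text{ and } d'\neq B-1 \quad\text{(no carry reaches $i$)};\\
F_i\wedge[X_i{=}d-1] & \text{if } d>0 \quad\text{(the carry stops at $i$)};\\
F_{i+1}\wedge[X_j{=}d']\qquad & \text{if } d=0, \text{ for } j>i \text{ and } d'\neq B-1 \quad\text{(it stops later)};\\
F_\kappa\wedge[Y_i{=}d] & \text{if } i<\kappa' \quad\text{(reset)};\\
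F_\kappa & \text{if } i\geq\kappa' \text{ and } d=0 \quad\text{(reset)}.
\end{array}
\]
For a wire $y$ of $X_i$, let $f_y$ be the disjunction of these terms over all digits $d$ whose code contains $y$. For a wire $y$ of $Y_i$, let $f_y=y$. Then, for every wire $y$,
\begin{equation}
\label{eq:step}
\code(b,x)\text{ satisfies }f_y\iff y\in\code(b,\mathsf{next}_b(x)).
\end{equation}

\emph{Monitor.} There is a gate $e$ with label $\nu$. The terms of $f_e$ are the variable $e$ itself, and all conjunctions of $h+1$ distinct wires from one block $X_i$.

\emph{Generator.} For $0\leq i\leq\ell$, layer $i$ has a state with label $a$ for each $a\in\Sigma_i$. Let $s_0$ be the state of layer $0$. From layer $i<\ell$, agent 1 alone chooses a state of layer $i+1$. The states of layer $\ell$ have the same actions and transitions as $e$.

There are at most $m$ states. A wire has at most $B(\kappa B+2)$ terms and the monitor at most $1+\kappa B$, so the bound on actions holds for large $c$. The assertion $s_0\vdash\dia1\Phi$ is true by (F1), since agent 1 can cross the generator and then stay at $e$ forever.

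\subsubsection*{Proof of Theorem \ref{th:main}: separating the futures.}
Enumerate $W$ as $v_0,\dots,v_{w-1}$. A continuation $J$ \emph{represents} a vector $\mathbf{x}=(x_0,\dots,x_{w-1})\in\{0,\dots,N-1\}^w$ if $J(e)$ carries $\emptyset$ and, for each wire $y$,
\[
J(y)\text{ carries }\{v_b: y\in\code(b,x_b)\}.
\]
By Lemma~\ref{lem:carry}(1), every vector is represented by some continuation; on the generator we may use $I_\M$. No code satisfies a term of $f_e$. So Lemma~\ref{lem:carry}(2) and (\ref{eq:step}) give:
\begin{equation}
\label{eq:shift}
\text{if $J$ represents $\mathbf{x}$, then $\M J$ represents }(\mathsf{next}_b(x_b))_{b<w}.
\end{equation}
Fix any derivation of $s_0\vdash\dia1\Phi$.

\begin{lemma}
\label{lem:fool}
Let $t>\ell$, and let $J$ represent $\mathbf{x}$.
\begin{enumerate}
\item The root is false under $\M^tJ$.
\item If $J'$ represents $\mathbf{x}'\neq\mathbf{x}$, then no label of level $t$ is false under both $J$ and $J'$.
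\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, by (\ref{eq:shift}) it suffices to treat $t=\ell+1$. A strategy of agent 1 spells some $v_b$ in the generator and then selects a term of $f_e$. This term has a variable $y$ that is either $e$ or a wire outside $\code(b,x_b)$. Agent 2 can move to $J(y)$, which carries a set without $v_b$. So the strategy does not enforce $\Phi$.

For item 2, choose $b$ with $x_b\neq x'_b$, and a block $X_i$ in which their digits differ. This block has $h+1$ wires in $\code(b,x_b)\cup\code(b,x_b')$. Let $K$ be the splice that equals $J$ on $\code(b,x_b)$ and $J'$ elsewhere. For each of the $h+1$ wires $y$, the model $K(y)$ carries a set containing $v_b$.

Under $\M^tK$, agent 1 spells $v_b$, stays at $e$ in positions $\ell+1,\dots,t-1$, and then selects the term made of these wires. The word read before position $t$ is $v_b\nu^{t-\ell-1}$, so agent 1 can go on to enforce $\Phi$. By Lemma~\ref{lem:basic}(1), every label of level $t$ is true under $K$. But a clause false under both $J$ and $J'$ would be false under $K$. \qed
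\end{proof}

\subsubsection*{Proof of Theorem \ref{th:main}: part (a).}
Take $t=\ell+1$. For each $\mathbf{x}$, choose a continuation $J_{\mathbf{x}}$ that represents it. Lemmas~\ref{lem:fool}(1) and \ref{lem:basic}(2) give a label $C_{\mathbf{x}}$ of level $t$ that is false under $J_{\mathbf{x}}$. If $\mathbf{x}\neq\mathbf{x}'$ and $C_{\mathbf{x}}$ entailed $C_{\mathbf{x}'}$, then $C_{\mathbf{x}}$ would also be false under $J_{\mathbf{x}'}$, against Lemma~\ref{lem:fool}(2). So there are $N^w$ pairwise incomparable labels, and (\ref{eq:N}) applies.

\subsubsection*{Proof of Theorem \ref{th:main}: part (b).}
Let $J_0$ represent $(0,1,\dots,w-1)$, and put $J_i=\M^iJ_0$. By (\ref{eq:shift}), $J_i$ represents the vector whose entry $b$ is $b+(i\bmod(N-b))$. These vectors are pairwise distinct for $0\leq i<\Lambda$, where
\[
\Lambda=\mathrm{lcm}(N,N-1,\dots,N-w+1).
\]
We estimate $\Lambda$ as in \cite{Nai82}. With $a=N-w+1$, partial fractions give
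\[
\sum_{i=0}^{w-1}\frac{(-1)^i}{a+i}\binom{w-1}{i}=\frac{(w-1)!}{a(a+1)\cdots(a+w-1)}=\frac1{w\binom Nw}.
\]
After multiplication by $\Lambda$, the left side is an integer and the right side is positive. Hence, by (\ref{eq:N}),
\[
\Lambda\geq w\binom Nw\geq(N/w)^w\geq2^{(1-\eps)mw}.
\]

Put $\tau=\Lambda-1$, so that $\tau>\ell$. By Lemmas~\ref{lem:fool}(1) and \ref{lem:basic}(2), some path from the root meets the levels $0,\dots,\tau$, and its labels of level $t$ are false under $J_{\tau-t}$. Let $C$ and $D$ be labels on this path, of levels $t\neq t'$, and suppose that $C$ entails $D$.

If $t,t'>\ell$, then $C$ is false under $J_{\tau-t'}$, because $D$ is. It is also false under $J_{\tau-t}$. These two continuations represent different vectors, which contradicts Lemma~\ref{lem:fool}(2).

Otherwise $C$ and $D$ mention disjoint sets of states. Indeed, a label of level $i\leq\ell$ mentions only layer $i$, and a label of higher level mentions only $e$ and wires. Take the splice that equals $I_\M$ on the states of $C$ and $J_{\tau-t'}$ elsewhere. It makes $C$ true and $D$ false, again a contradiction. \qed

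\bigskip

Applying the theorem to Examples~\ref{ex:box}--\ref{ex:star}, with $\eps/2$ in place of $\eps$ for Example~\ref{ex:three}, gives the following.

\begin{corollary}
\label{cor:table}
For every $\eps\in(0,1)$ there is $c$ such that, in each row below, some true assertion about a two-agent CGM with at most $m$ states and at most $cm$ actions per agent satisfies (a) and (b) with the stated bound.
\[
\begin{array}{l|l|l}
\text{formula} & \text{range} & \text{bound}\\ \hline
\dia1\Box p & \ m\geq c & \ 2^{(1-\eps)m}\\
\dia1\Theta_n,\text{ in \ATLp, of size }O(n) & \ m\geq cn & \ 2^{(1-\eps)m2^n}\\
\text{flat, with $k$ goals, of size }k(\log k)^{O(1)}\ & \ k\geq c,\ m\geq ck\ & \ 2^{(1-\eps)m3^k}\\
\text{in \ATLs, of size }O(n) & \ m\geq c2^n & \ 2^{(1-\eps)m2^{2^n}}
\end{array}
\]
\end{corollary}

The third row matches Proposition~\ref{prop:up} up to the factor $1-\eps$ in the exponent. The second row and Proposition~\ref{prop:moc} give the worst case $2^{m2^{\Theta(|\varphi|)}}$ for \calc. They also settle its use of space.

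\begin{corollary}
There are true \ATLp assertions, with formula size $O(n)$ and model size polynomial in $n$, for which every candidate proof in \calc has a path from the root with at least $2^{2^n}$ vertices and no repeated label.
\end{corollary}

\begin{proof}
Use the second row with $\eps=1/2$ and $m=\Theta(n)$. The transition table has $O(m^3)$ entries. On the path given by (b), labels of different levels are incomparable, and labels of the same level are distinct by Proposition~\ref{prop:moc}. \qed
\end{proof}

A depth-first construction that remembers only the current branch must hold this whole path at some moment, whatever the order of rules and of children. Caching all visited labels takes at least as much space. Strengthening the loop-check from equality to entailment between labels of different levels does not shorten the path. Finally, by (a), any encoding of labels uses $\Omega(2^n)$ bits for one of them.

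\subsection{Beyond clauses}

One might try to avoid the blow-up by distributing the next-step rule only partially. Define an \emph{$r$-derivation} as in Definition~\ref{def:der}, except that a label may be any finite disjunction of conjunctions of at most $r$ assertions. The splicing argument no longer applies, but Lemma~\ref{lem:basic} holds with the same proof.

\begin{theorem}[Bounded Conjunctions]
\label{th:r}
Let $n,r\geq1$ and $m\geq16(n+r)$. There is a two-agent CGM with at most $m$ states, and a true assertion $s_0\vdash\dia1\Theta_n$, every $r$-derivation of which has at least
\[
\frac14\exp\Big(\frac{m2^n}{128\,r4^r}\Big)
\]
distinct labels.
\end{theorem}

The bound is doubly exponential in $n$ even for $r=\lfloor n/3\rfloor$.

\subsubsection*{Proof of Theorem \ref{th:r}.}
We use the following result of Babai, Nisan and Szegedy \cite{BNS92}; see also \cite[Chapter 6]{KN97}. Let $\xi$ be a uniformly random Boolean matrix with $R$ rows and $r+1$ columns, and let $\GIP(\xi)$ be the parity of its number of all-one rows. A \emph{cylinder intersection} is an intersection of sets of matrices, each of which is independent of some column. Every cylinder intersection $Z$ satisfies
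\begin{equation}
\label{eq:bns}
\big|\Pr[\xi\in Z,\ \GIP(\xi)=0]-\Pr[\xi\in Z,\ \GIP(\xi)=1]\big|\leq\exp(-R/4^{r+1}).
\end{equation}

Take the fan of Example~\ref{ex:or}. Let $H$ be the largest power of two with $H(2r+6)\leq m/2$, so that $H\geq m/(32r)$. The model is a circuit in which each node $x$ consists of two gates $x^0$ and $x^1$. We say that $x$ is the \emph{sum} of $x_1$ and $x_2$ if
\[
f_{x^\beta}=(x_1^0\wedge x_2^\beta)\vee(x_1^1\wedge x_2^{1-\beta})\qquad(\beta=0,1).
\]
The nodes are as follows.
\begin{itemize}
\item There are inputs $y_{i,j}$ for $1\leq i\leq H$ and $0\leq j\leq r$. Their gates have label $\nu$ and loop on themselves.
\item There are products $z_1,\dots,z_H$, with label $\nu$, where $f_{z_i^1}=\bigwedge_jy_{i,j}^1$ and $f_{z_i^0}=\bigvee_jy_{i,j}^0$.
\item A complete binary tree of sums, with label $\nu$, has the products as leaves. Call its root $o$.
\item For $0\leq i\leq n$, layer $i$ has a node with label $a$ for each $a\in\Sigma_i$. A node of layer $i<n$ is the sum of the two nodes of layer $i+1$. For a node $x$ of layer $n$ we put $f_{x^\beta}=o^\beta$.
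\end{itemize}
Let $s_0$ be the gate with superscript $0$ in layer $0$. There are at most $4n+2+H(2r+6)\leq m$ states. Every play from $s_0$ has a word in $W\nu^\omega$, so the assertion is true. Every such play reaches an input after exactly $t=n+2+\log H$ steps.

Let $\xi$ be a matrix whose $R=H2^n$ rows are indexed by the pairs $(v,i)\in W\times\{1,\dots,H\}$, and whose columns are indexed by $j\in\{0,\dots,r\}$. Define
\[
J_\xi(y_{i,j}^\beta)=G_{\{v\,:\,\xi_{(v,i),j}=\beta\}},
\]
and let $J_\xi$ equal $I_\M$ on the other states. Put $\delta_v=\bigoplus_i\bigwedge_j\xi_{(v,i),j}$. By Lemma~\ref{lem:carry}(2), the model $(\M^{1+\log H}J_\xi)(o^\beta)$ carries $\{v:\delta_v=\beta\}$.

Now play under $\M^tJ_\xi$, and suppose that the play has spelled a prefix $u$ and is at a gate $x^\beta$ in one of the layers. By backward induction on the layers, agent 1 can enforce $\Theta_n$ if and only if $\beta$ is the sum modulo 2 of the $\delta_v$ over all $v\in W$ that extend $u$. Hence the root is false under $\M^tJ_\xi$ exactly when $\GIP(\xi)=1$.

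For a label $C$ of level $t$, let $Z_C$ be the set of those $\xi$ for which $C$ is false under $J_\xi$. By Lemma~\ref{lem:basic}, the union of the $Z_C$ is exactly $\GIP^{-1}(1)$. The truth of one assertion under $J_\xi$ depends on at most one column of $\xi$. So each disjunct of $C$ is independent of some column, and $Z_C$ is a cylinder intersection. By (\ref{eq:bns}) it has probability at most $\exp(-R/4^{r+1})$.

If $R\geq2^r$, then $\Pr[\GIP(\xi)=1]=\frac12(1-(1-2^{-r})^R)\geq\frac14$. So there are at least $\frac14\exp(R/4^{r+1})$ labels. If $R<2^r$, this number is less than 1 and the bound is trivial. It remains to substitute $R\geq m2^n/(32r)$. \qed

\section{Conclusions and related work}
\label{sec:con}

For flat formulae, the game underlying model checking has about $m3^k$ positions. In the worst case, a reversible clause calculus that advances all assertions together needs exponentially many labels in this number, with the full exponent, and it needs them on one branch. Such a calculus therefore cannot yield the polynomial space algorithm that exists for \ATLp. The last row of Corollary~\ref{cor:table} shows that the extension to \ATLs announced in \cite{Cer21} would cost one more exponential in the size of the formula, on models that are themselves exponential in that size.

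The closest earlier work is \cite{Cer21}, which gives only an upper bound. We know of no previous lower bound for that calculus or for the class defined here. Its predecessor for $\mathsf{CTL}^*$ \cite{BCG95} keeps a single state at each vertex, which leaves nothing to splice. Friedmann \cite{Fri10} proved an exponential lower bound for one particular local algorithm, that of Stevens and Stirling for parity games. Theorem~\ref{th:main} is also related to lower bounds for removing alternation from automata \cite{BKR10}. Those bounds vary the input word, whereas here the model is fixed and the derivation may depend on all of it.

Several ingredients are borrowed. The game $G_S$ follows the way incomparable residuals are separated in \cite{CFH14}. Coding digits by balanced blocks, so that a monotone network can count, is due to Enciso and Just \cite{EJ07}. A network on $m$ nodes, however, has period at most $2^m$. We reach $2^{(1-\eps)mw}$ by letting the residual goals run $w$ copies of one network on different orbits. Combining periods through their least common multiple is familiar from unary automata \cite{Chr86}. Splicing is a fooling set argument \cite{KN97}, and multiparty communication has been used for proof size bounds before, for instance in \cite{BPS07}.

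The results have limits. They concern true assertions, so they leave intact the benefit of stopping early on false ones. The constants in Example~\ref{ex:three} are large, and its bound is only asymptotic. A loop-check that follows individual assertions, rather than comparing labels, may escape part (b) of Theorem~\ref{th:main}; it cannot escape part (a), which applies before any state repeats. Reversibility cannot be dropped: if the rule of Proposition~\ref{prop:up} may keep just one winning move, then all labels are singletons. Nor do the bounds apply to procedures that treat assertions separately, such as the evaluation games of \cite{GKR21} or the dependency graphs used for \ATL in \cite{CFJ23}. We leave open whether $r$-derivations with $r\geq2$ must also have doubly exponential branches without repetition.

\begin{thebibliography}{AHK02}

\bibitem[AHK02]{AHK02} R. Alur, T. A. Henzinger, and O. Kupferman. Alternating-time temporal logic. \emph{J. ACM}, 49(5), 2002.

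\bibitem[BCG95]{BCG95} G. Bhat, R. Cleaveland, and O. Grumberg. Efficient on-the-fly model checking for CTL$^*$. In \emph{LICS}, 1995.

\bibitem[BJ10]{BJ10} N. Bulling and W. Jamroga. Verifying agents with memory is harder than it seemed. \emph{AI Communications}, 23(4), 2010.

\bibitem[BKR10]{BKR10} U. Boker, O. Kupferman, and A. Rosenberg. Alternation removal in B\"uchi automata. In \emph{ICALP}, 2010.

\bibitem[BNS92]{BNS92} L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. Syst. Sci.}, 45(2), 1992.

\bibitem[BPS07]{BPS07} P. Beame, T. Pitassi, and N. Segerlind. Lower bounds for Lov\'asz--Schrijver systems and beyond follow from multiparty communication complexity. \emph{SIAM J. Comput.}, 37(3), 2007.

\bibitem[CDG15]{CDG15} S. Cerrito, A. David, and V. Goranko. Optimal tableau method for constructive satisfiability testing and model synthesis in the alternating-time temporal logic ATL$^+$. \emph{ACM Trans. Comput. Log.}, 17(1), 2015.

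\bibitem[Cer21]{Cer21} S. Cerrito. Tableaux like model checking on-the-fly for ATL$^+$. arXiv:2107.05378, 2021.

\bibitem[CFH14]{CFH14} T. Colcombet, N. Fijalkow, and F. Horn. Playing safe. In \emph{FSTTCS}, 2014.

\bibitem[CFJ$^+$23]{CFJ23} F. B. \O. Carlsen, L. B. P. Frydenskov, N. \O. Jensen, et al. CGAAL: Distributed on-the-fly ATL model checker with heuristics. arXiv:2310.00999, 2023.

\bibitem[Chr86]{Chr86} M. Chrobak. Finite automata and unary languages. \emph{Theor. Comput. Sci.}, 47, 1986.

\bibitem[EJ07]{EJ07} G. A. Enciso and W. Just. Large attractors in cooperative bi-quadratic Boolean networks. Part I. arXiv:0711.2799, 2007.

\bibitem[Fri10]{Fri10} O. Friedmann. The Stevens-Stirling-algorithm for solving parity games locally requires exponential time. \emph{Int. J. Found. Comput. Sci.}, 21(3), 2010.

\bibitem[GKR21]{GKR21} V. Goranko, A. Kuusisto, and R. R\"onnholm. Game-theoretic semantics for ATL$^+$ with applications to model checking. \emph{Inf. Comput.}, 276, 2021.

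\bibitem[KN97]{KN97} E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem[KV05]{KV05} O. Kupferman and M. Y. Vardi. From linear time to branching time. \emph{ACM Trans. Comput. Log.}, 6(2), 2005.

\bibitem[Nai82]{Nai82} M. Nair. On Chebyshev-type inequalities for primes. \emph{Amer. Math. Monthly}, 89(2), 1982.

\end{thebibliography}

\end{document}
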